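\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\gage}{g_{\mathrm{age}}}
\newcommand{\gmon}{g_{\mathrm{mon}}}

\begin{document}

\title{The Value of Permanent Monitoring in\\ Monotone Poisson Shock Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system that deteriorates through shocks can be replaced according to its age or according to its observed condition. The second option requires permanent monitoring, so it is important to know how much it can save. This paper answers the question for systems exposed to Poisson shocks whose failure is a monotone function of the unordered collection of shocks received. Replacement at failure costs $\kappa$ times as much as preventive replacement, and policies are compared by their long-run average cost. We prove that, for every $\kappa\geq1$, the largest possible ratio between the optimal costs without and with monitoring lies between $\sqrt{2\kappa}-1$ and $\sqrt{2\kappa}$. As $\kappa$ grows it equals $\sqrt{2\kappa}-2/3+O(\kappa^{-1/2})$. The upper bounds need no assumption on the damage distribution or on the number of components. They extend to multivariate subordinators and to coherent systems of independent components with increasing failure rate average. If the order of the shocks matters, the ratio can approach $\kappa$.
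\end{abstract}

\section{Introduction}

Bridges, pipelines and machines accumulate damage from events that occur at random times, such as earthquakes and overloads. The standard description of this mechanism is the compound Poisson shock model \cite{EMP}. Ross \cite{Ross} extended it by letting the total damage be any symmetric nondecreasing function of the shocks.

Preventive maintenance of such a system can be \textit{age-based} or \textit{condition-based}. An age-based policy fixes the age of replacement in advance and needs only the lifetime distribution \cite{BP}. A condition-based policy observes the damage and intervenes at a stopping time; see \cite{Taylor} for additive damage and \cite{AB} for a general theory. Junca and S\'anchez-Silva \cite{JS} formulated condition-based maintenance under shocks as an impulse control problem, and progressive deterioration was added in \cite{Junca}. The motivation given in \cite{JS} is that plans made in advance are inadequate and that good maintenance calls for permanent monitoring. The size of the advantage is not estimated there.

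This advantage has been evaluated numerically for particular deterioration models; see, for instance, \cite{Huynh} and \cite{deJonge}. If a failure costs $\kappa$ times as much as a preventive replacement, it is elementary that monitoring reduces the cost by a factor of at most $\kappa$. We know of no earlier improvement of this bound that holds for all damage distributions. Related worst-case questions arise in stochastic packing. In \cite{PST}, adaptive policies for bin packing with an overflow penalty are compared with one another. In \cite{Barak}, items of half the capacity give a square-root lower bound on the gain from adaptivity in a knapsack problem with costs. Our lower bound uses shocks of the same kind.

This paper determines the largest factor $\Gamma(\kappa)$ by which permanent monitoring can reduce the average cost, over all Poisson shock models in which failure depends monotonically on the shocks and not on their order. We show that
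\[
\sqrt{2\kappa}-1\leq\Gamma(\kappa)\leq\sqrt{2\kappa},\qquad
\Gamma(\kappa)=\sqrt{2\kappa}-\tfrac23+O(\kappa^{-1/2}).
\]
Up to the last error term, no such system gains more from monitoring than one that fails at its second shock. The reason is that a failure which can be anticipated by watching the system can also be anticipated, to a definite extent, from its age. This is close in spirit to the inequalities of Margulis \cite{Margulis} and Talagrand \cite{Talagrand}, by which a monotone event with a small boundary has a sharp threshold. We do not use those results. We do use a covariance identity, a standard tool for isoperimetry on Poisson space \cite{HP,LP}.

Section 2 describes the model and Section 3 collects the basic estimates. The main results are in Section 4. Section 5 treats other deterioration processes and the discounted model of \cite{JS}. Section 6 gives two examples and Section 7 concludes. The longer computations are in the Appendix.

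\section{Monotone Shock Model}

Consider a system that receives shocks according to a Poisson process with rate $\lambda\in(0,\infty)$. Each shock carries a mark in a standard Borel space $E$; for instance, its size, its location or the components it hits. The marks are independent of each other and of the arrival times, with common law $\mu/\lambda$.

A \textit{record} $\eta$ is a finite multiset of marks. Records are ordered by inclusion, $0$ is the empty record, and $\eta\pm e$ denotes the addition or deletion of a mark $e$. Let $X_t$ be the record of the shocks received up to age $t$. Information is described by a right-continuous filtration $\mathcal F_t$ to which $X$ is adapted, such that the shocks after $t$ are independent of $\mathcal F_t$.

\begin{definition}
A \textit{monotone shock model} is such a process together with a measurable increasing set $F$ of records, $0\notin F$, for which the failure time
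\[
T=\inf\{t\geq0: X_t\in F\}
\]
is finite with positive probability.
\end{definition}

The compound Poisson model is the case in which $F$ consists of the records whose sum reaches a threshold. In general $\E T<\infty$, because consecutive time intervals of a suitable length have independent and equal positive chances of containing a record in $F$.

A \textit{policy} is a stopping time $\sigma$ with values in $[0,\infty]$. The system is replaced by a new one at $\sigma\wedge T$. The cost is $K>0$ if $\sigma<T$ and $\kappa K$ otherwise, where $\kappa=1+c\geq1$. The long-run average cost is
\begin{equation}\label{cost}
g(\sigma)=K\,\frac{1+c\,p(\sigma)}{m(\sigma)},\qquad
p(\sigma)=\Prob(T\leq\sigma),\quad m(\sigma)=\E[\sigma\wedge T].
\end{equation}
Age-based policies are the constants $\sigma=t\in(0,\infty]$. Note that $p(t)$ is continuous and maps $(0,\infty)$ onto $(0,1)$. We put
\[
\gmon=\inf_\sigma g(\sigma),\qquad \gage=\inf_t g(t),\qquad
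\Gamma(\kappa)=\sup\frac{\gage}{\gmon},
\]
where the supremum is over all monotone shock models. Since $\gmon\geq K/\E T$ and $g(\infty)=\kappa K/\E T$, we have $1\leq\Gamma(\kappa)\leq\kappa$.

\section{Preliminaries}

For a bounded measurable function $\varphi$ of the record, define
\[
\nabla_e\varphi(\eta)=\varphi(\eta+e)-\varphi(\eta),\quad
\cA\varphi=\int\nabla_e\varphi\,\mu(de),\quad
P_r\varphi(\eta)=\E\varphi(\eta+X_r).
\]
The \textit{infinitesimal generator} $\cA$ is bounded and $P_r=e^{r\cA}$, so $P_r\varphi$ is smooth in $r$ in the supremum norm. Since records are unordered, $\nabla_e$ commutes with $P_r$. Differentiation gives the covariance identity (see \cite{LP}) in the form
\begin{equation}\label{cov}
\frac{d}{ds}P_{r-s}[P_s\varphi\cdot P_s\psi]
=-\int P_{r-s}[P_s\nabla_e\varphi\cdot P_s\nabla_e\psi]\,\mu(de).
\end{equation}
In particular $P_{r-s}[(P_s\varphi)^2]$ is nonincreasing in $s$. Applying this fact to $\nabla_e\varphi$ in \eqref{cov} shows that it is also convex in $s$. Hence, if $0\leq\varphi\leq1$,
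\begin{equation}\label{convex}
\frac1r\int_0^rP_{r-s}[(P_s\varphi)^2]\,ds\leq\tfrac12P_r\varphi\,(1+P_r\varphi).
\end{equation}

All that we need about condition-based policies is contained in one function.

\begin{definition}
Let $\gamma>0$. A \textit{$\gamma$-potential} is a bounded, measurable, nonincreasing function $v\geq0$ that vanishes on $F$ and satisfies
\[
d+\gamma h\leq I_{B^c},\quad\text{where } B=\{v=0\},\quad d=-\cA v,\quad h=I_{B^c}\,\cA I_F.
\]
\end{definition}

Here $I$ denotes an indicator function. We call the increasing set $B\supset F$ the \textit{intervention region}. The function $d\geq0$ is the mean rate of decrease of $v$, and $h\geq0$ is the failure rate outside $B$. A $\gamma$-potential remains one when multiplied by a number in $(0,1]$.

The next two lemmas are proved in the Appendix. The first is standard optimal stopping. The second says that $T$ has increasing failure rate average (IFRA); for real marks and nondecreasing damage functions it is due to Ross \cite{Ross}.

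\begin{lemma}\label{potential}
For every $\gamma>0$ there is a $\gamma$-potential such that $v(0)\geq m(\sigma)-\gamma p(\sigma)$ for all stopping times $\sigma$.
\end{lemma}

\begin{lemma}\label{ifra}
The function $(1-p(t))^{1/t}$ is nonincreasing, and $m(t)\geq t\sqrt{1-p(t)}$.
\end{lemma}

Fix a $\gamma$-potential. We will use the set of records that stay in the intervention region when any one shock is deleted,
\[
A=\{\eta\in B:\ \eta-e\in B\text{ for every } e\in\eta\}.
\]
It is increasing, and $\eta+e\in A$ implies $\eta\in B$. Define the following functions of $r>0$ and $\eta$:
\begin{gather*}
a=P_rI_A,\quad b=P_rI_B,\quad f=P_rI_F,\quad M=P_rv,\quad D=P_rd,\quad H=P_rh,\\
y=M+r,\quad x=\frac ry,\quad z=\frac Mr=\frac{1-x}{x},\quad \beta=b-a,\quad N=D+b.
\end{gather*}
Given a mark $e$, a prime denotes evaluation at $(r,\eta+e)$. We put $j=M-M'$ and $\omega=y'/y$. By the definitions,
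\begin{equation}\label{basic}
\begin{gathered}
N+\gamma H\leq1,\qquad \int j\,d\mu=D=-\partial_rM,\\
0\leq j\leq v(0),\qquad x\leq\omega\leq1.
\end{gathered}
\end{equation}

\begin{lemma}\label{deletion}
For all $r>0$, $\eta$ and $e$,
\begin{enumerate}
\item[(i)] $zb\leq D$, $\ b\leq xN\leq x$ and $a\leq xb$;
\item[(ii)] $a'\leq b$, $\ a'\leq xb'$ and $\omega a'\leq x^2$;
\item[(iii)] $6za\leq D+3\beta$;
\item[(iv)] $8za\leq(N-a)(1+N-a)$ and $2zb\leq(1-b)(2-b)$;
\item[(v)] $f\leq x\,(b+v(0)H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A subscript $s$ means that $r$ is replaced by $s$. If $Y\subset B$ then $vI_Y=0$, and integrating \eqref{cov} gives
\begin{equation}\label{covY}
zP_rI_Y=\frac1r\int_0^rP_{r-s}\Big[\int j_s\,P_s\nabla_eI_Y\,\mu(de)\Big]ds.
\end{equation}
Suppose that $Y\subset Y^*$ and that $\eta+e\in Y$ always implies $\eta\in Y^*$. Then $\nabla_eI_Y\leq I_{Y^*\setminus Y}$, so
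\begin{equation}\label{del}
zP_rI_Y\leq\frac1r\int_0^rP_{r-s}\big[D_s\,P_sI_{Y^*\setminus Y}\big]ds.
\end{equation}
Since $D_s\leq1$ and $x=1/(1+z)$, it follows that
\begin{equation}\label{del2}
P_rI_Y\leq x\,P_rI_{Y^*}.
\end{equation}

First take $Y=B$ and let $Y^*$ be the set of all records. The bracket in \eqref{del} is $D_s(1-b_s)$. It is at most $D_s$, which gives $zb\leq D$, or equivalently $b\leq xN$. It is also at most $(1-b_s)^2$, which with \eqref{convex} gives the second part of (iv).

Next take $Y=A$ and $Y^*=B$. Then \eqref{del2} reads $a\leq xb$. The bracket is now $D_s\beta_s$, and $D_s+\beta_s\leq1$. Thus
\[
6D_s\beta_s\leq(D_s+3\beta_s)(D_s+\beta_s)\leq D_s+3\beta_s,
\]
which gives (iii). Also $4D_s\beta_s\leq(D_s+\beta_s)^2$, and \eqref{convex} with $\varphi=d+I_{B\setminus A}$ gives the first part of (iv).

For (ii), fix $e$ and take $Y=\{\eta:\eta+e\in A\}$ and $Y^*=\{\eta:\eta+e\in B\}$. The inclusion $Y\subset B$ gives $a'\leq b$, and \eqref{del2} gives $a'\leq xb'$. By (i), $b'\leq x'=x/\omega$.

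Finally, $\nabla_eI_F\leq I_{B\setminus F}+I_{B^c}\nabla_eI_F$. Therefore \eqref{covY} and \eqref{basic} give $zf\leq b-f+v(0)H$, which is (v).
\end{proof}

\section{Value of permanent monitoring}

Suppose that a system with $v(0)=1$ has failed by a small age $t$. If the deletion of some shock takes its record out of $B$, we may regard that shock as the last one. The failure is then of a kind that monitoring does not prevent, and it is accounted for by $h$. Otherwise the record lies in $A$. Reaching $B$ has probability at most $t$, and reaching it with a shock to spare has probability at most $t^2$, by Lemma \ref{deletion}(i). Balancing a failure cost $\kappa t^2$ against a unit replacement cost leads to a factor of order $\sqrt\kappa$.

The sharp constants require a finer bound on $a$. This is the central estimate of the paper, and its proof is in the Appendix.

\begin{lemma}\label{key}
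There is an absolute constant $C_0>0$ such that, for every model and potential, and all $r>0$ and $\eta$,
\begin{align}
a\,\big(y^2-\tfrac12r^2\big)&\leq\tfrac12r^2N,\label{key1}\\
a\,\big(y^2+\tfrac23ry-C_0r^2\big)&\leq\tfrac12r^2N.\label{key2}
\end{align}
\end{lemma}

It yields a comparison between any stopping time and any fixed age, in which costs play no role. For $0<p<1$ let
\begin{gather*}
\alpha_1(p)=\sqrt{\frac{1+p}{2p}},\qquad
\alpha_2(p)=\sqrt{\frac1{2p}+C_0+\frac19}-\frac13,\\
\alpha_3(p)=1+\frac{(1-p)(2-p)}{8p}.
\end{gather*}

\begin{theorem}\label{predict}
In a monotone shock model, let $0<t<\infty$, $p=p(t)$ and $\alpha=\min_i\alpha_i(p)$. Then every stopping time $\sigma$ satisfies
\begin{equation}\label{pred}
m(\sigma)\leq\alpha\,m(t)+\frac tp\,p(\sigma).
\end{equation}
\end{theorem}

\begin{proof}
Put $\gamma=t/p$ and suppose that \eqref{pred} fails. Since $\alpha_1(p)<1/p$, we have $\alpha m(t)<\gamma$. By Lemma \ref{potential} and scaling, there is a $\gamma$-potential with
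\[
\alpha\,m(t)<v(0)\leq\gamma.
\]
Evaluate all functions at $\eta=0$, so that $f=p(r)$. As $\partial_ry=1-D\in[0,1]$, we have $y\geq v(0)$ and $y\,\partial_rx=1-x(1-D)\geq0$. By Lemma \ref{deletion}(v) and \eqref{basic},
\[
f\leq x(b+\gamma H)\leq x(1-D).
\]
Hence $1-f\geq v(0)\,\partial_rx$. Integrating over $[0,t]$, and from now on taking $r=t$, we get $m(t)\geq v(0)x$. Thus $1/x>\alpha$.

A record in $F\setminus A$ contains a shock whose deletion leaves a record outside $B$. The Mecke formula for the Poisson process $X_t$ \cite[Theorem 4.1]{LP} gives
\[
p-a\leq\E\sum_{e\in X_t}I_F(X_t)I_{B^c}(X_t-e)=tH=p\gamma H\leq p(1-N).
\]
Therefore $a\geq pN$, where $N\geq b\geq p>0$. Substituting in \eqref{key1} and \eqref{key2},
\[
\frac1{x^2}-\frac12\leq\frac1{2p},\qquad
\frac1{x^2}+\frac2{3x}-C_0\leq\frac1{2p}.
\]
These say that $1/x\leq\alpha_1(p)$ and $1/x\leq\alpha_2(p)$. Moreover $N-a\leq(1-p)N\leq1-p$, so Lemma \ref{deletion}(iv) gives $1/x=1+z\leq\alpha_3(p)$. This contradicts $1/x>\alpha$.
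\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For every $\kappa\geq1$,
\[
\sqrt{2\kappa}-1\leq\Gamma(\kappa)\leq\sqrt{2\kappa},
\]
and $\Gamma(\kappa)=\sqrt{2\kappa}-\frac23+O(\kappa^{-1/2})$ as $\kappa\to\infty$. If $\kappa\geq2+\sqrt2$, then in every monotone shock model the age $t$ given by $p(t)=1/(\kappa-1)$ satisfies $g(t)\leq\sqrt{2\kappa}\,\gmon$.
\end{theorem}

\begin{proof}
The lower bounds are proved in Section \ref{examples}. For $\kappa\leq2$ the upper bound follows from $\Gamma(\kappa)\leq\kappa$. Otherwise fix $\sigma$ with $m(\sigma)>0$ and write $\epsilon=p(\sigma)$.

Let $\kappa\geq2+\sqrt2$ and choose $t$ with $p(t)=p=1/c\leq\sqrt2-1$. Then $2p\leq1-p^2$, so Lemma \ref{ifra} gives $t\leq m(t)/\sqrt{1-p}\leq\alpha_1(p)m(t)$. By \eqref{pred},
\[
m(\sigma)\leq\alpha_1(p)\,m(t)(1+c\epsilon).
\]
Consequently
\[
g(t)=\frac{2K}{m(t)}\leq2\alpha_1(p)\,g(\sigma)=\sqrt{2\kappa}\,g(\sigma).
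\]
For large $\kappa$ we also have $1/\sqrt{1-p}\leq\alpha_2(p)$, and the same argument gives
\[
\Gamma(\kappa)\leq2\alpha_2(1/c)=\sqrt{2\kappa}-\tfrac23+O(\kappa^{-1/2}).
\]

It remains to treat $2<\kappa<2+\sqrt2$. Write $\sqrt{\kappa/2}=1+s$, so that $0<s<0.31$ and $c=1+4s+2s^2$. If $c\epsilon\geq s$, running to failure suffices:
\[
g(\infty)\leq\frac{\kappa K}{m(\sigma)}\leq\frac{\kappa}{1+s}\,g(\sigma)=\sqrt{2\kappa}\,g(\sigma).
\]
If $c\epsilon<s$, choose $t$ with $p(t)=7/16$. Then $\alpha_3(7/16)<1.252$, and $t/p(t)\leq\frac{64}{21}m(t)<3.05\,m(t)$ by Lemma \ref{ifra}. By \eqref{pred},
\[
\frac{g(t)}{g(\sigma)}\leq\frac{(16+7c)(1.252+3.05\epsilon)}{16(1+c\epsilon)}.
\]
We must show that the affine function
\[
Q(\epsilon)=32(1+s)(1+c\epsilon)-(16+7c)(1.252+3.05\epsilon)
\]
is nonnegative on $[0,s/c]$. At one end, $Q(0)=3.204-3.056s-17.528s^2>0$. At the other, using $s^3\geq0.4s^2-0.04s$,
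\begin{align*}
c\,Q(s/c)&=3.204-28.39s+51.256s^2+73.076s^3+28.944s^4\\
&\geq3.2-31.32s+80.2s^2.
\end{align*}
The last polynomial has negative discriminant, so it is positive.
\end{proof}

\paragraph*{Remark} The age in Theorem \ref{main} makes the expected failure surcharge per cycle equal to the replacement cost. It requires a single quantile of the lifetime. An adaptive rule with a similar risk budget is used in \cite{PST}.

\section{Other deterioration and cost models}

The bound does not depend on the shock rate or on the space of marks. It therefore passes to limits, which include progressive deterioration. The following theorem is proved in the Appendix. Costs are given by \eqref{cost}.

\begin{theorem}\label{limits}
The inequality $\gage\leq\Gamma(\kappa)\,\gmon$ holds in each of the following cases, provided that $0<T<\infty$ almost surely.
\begin{enumerate}
\item[(a)] $T=\inf\{t:(t,X_t)\in F\}$, where $F$ is measurable and increasing in both age and record, and the shocks are monitored.
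\item[(b)] $T$ is the entrance time of a subordinator in $[0,\infty)^n$, possibly with drift, into an increasing Borel set, and the subordinator is monitored.
\item[(c)] $T$ is the lifetime of a coherent system of finitely many independent IFRA components, and the states of all components are monitored.
\end{enumerate}
\end{theorem}

Case (b) contains the stationary gamma and inverse Gaussian processes. In all cases a replacement renews the whole system.

We turn to the impulse control model of \cite{JS}. The performance $R$ starts at its maximum level $O$ and decreases by compound Poisson shocks. Failure occurs when $R$ reaches or falls below zero, and it is final. Until then a benefit accrues at rate $G(R)$, where $G\geq0$ is nondecreasing. An intervention raises the level from $R$ to $R+\zeta\leq O$ at cost $C(R,\zeta)$. Let $V(O)$ be the optimal expected profit at discount rate $\delta>0$.

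A system that never deteriorates is worth $W=G(O)/\delta$, so the optimal \textit{loss} under permanent monitoring is $\Lambda=W-V(O)\geq0$. Let $\Lambda_{\mathrm{per}}$ be the infimum of the loss over the plans that restore the level $O$ at times $t,2t,\dots$, with $0<t\leq\infty$. The square-root bound survives in this model, with a constant that we do not optimize.

\begin{theorem}\label{impulse}
Suppose that $C(R,\zeta)\geq K>0$ and $C(R,O-R)\leq\bar K$ for all admissible $R$ and $\zeta$. Then
\[
\Lambda_{\mathrm{per}}\leq5\,\frac{\sqrt{W\bar K}}{K}\,(\Lambda+K).
\]
\end{theorem}

\begin{proof}
Put $\rho=\sqrt{W\bar K}/K$. Doing nothing loses at most $W$, so assume that $W>5\rho(\Lambda+K)$. Then $\xi=\sqrt{\bar K/W}<1/5$, $\rho=\bar K/(\xi K)>5$ and $\gamma_0=W-\Lambda-K\geq\frac{24}{25}W$. The loss of a policy is the expected discounted sum of the running loss $\ell=G(O)-G(R)$, the intervention costs and a charge $W$ at failure.

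Let $g=\delta(\Lambda+K)$. The iteration in the proof of Lemma \ref{potential}, now bounded by $g/\delta$, gives a nonincreasing function $u$ of the record, depending only on the level, with $u=-\gamma_0$ on $F$ and
\[
u(\eta)=\max\Big\{0,\ \frac{g-\ell(\eta)+\int u(\eta+e)\mu(de)}{\lambda+\delta}\Big\},\qquad\eta\notin F.
\]
The function $\Phi=g/\delta-u$ equals $W$ on $F$ and satisfies $\ell+\cA\Phi-\delta\Phi\geq0$ elsewhere. If $u(0)<K$, no intervention lowers $\Phi$ by as much as its cost. Dynkin's formula would then give $\Lambda\geq\Phi(0)=\Lambda+K-u(0)>\Lambda$. Hence $u(0)\geq K$.

On $\{u>0\}$ we have $-\cA u^++\gamma_0\cA I_F=g-\ell-\delta u$. It follows that $\ell\leq g$ there, and that $v=Ku^+/(g\,u(0))$ is a $(\gamma_0/g)$-potential with $v(0)=K/g$.

Take $t=\xi K/g$, so that $\delta t=\xi K/(\Lambda+K)\leq\xi$. For $\eta=0$ and $r\leq t$ we have $y\geq v(0)$ and so $x\leq\xi$. Lemma \ref{deletion} gives $b\leq\xi$ and $f\leq\xi^2+\xi K/\gamma_0$. Since $\ell\leq\delta W$, the expected loss in one period is at most
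\[
\bar K+t(g+\delta W\xi)+W(\xi^2+\xi K/\gamma_0)\leq3\bar K+\tfrac{49}{24}\xi K\leq3.5\,\bar K.
\]
Finally $\sum_{k\geq0}e^{-k\delta t}\leq(1+\delta t)/(\delta t)\leq1.2\,(\Lambda+K)/(\xi K)$. Thus $\Lambda_{\mathrm{per}}\leq4.2\,\rho\,(\Lambda+K)$.
\end{proof}

\section{Illustrative examples}\label{examples}

Consider first a compound Poisson model with $\lambda=1$ in which each shock removes half of the initial capacity. Replacing at the first shock avoids all failures, so $\gmon\leq K$. For an age-based policy,
\[
p(t)=1-(1+t)e^{-t},\qquad m(t)=2-(2+t)e^{-t}.
\]
Let $\kappa>2$ and $\psi=t-1+e^{-t}$. The derivative of $g(t)$ has the sign of $c\psi/(1+t)-1$, and $\psi/(1+t)$ increases from $0$ to $1$. At the optimal age, therefore, $\kappa=(1+t+\psi)/\psi$ and $\varrho=\gage/K=t/\psi$. A direct computation gives
\[
(\varrho+1)^2-2\kappa=\frac{2e^{-t}(\sinh t-t)}{\psi^2}>0.
\]
Thus $\Gamma(\kappa)\geq\varrho>\sqrt{2\kappa}-1$. For $\kappa\leq2$ the lower bound follows from $\Gamma\geq1$.

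As $\kappa\to\infty$ the optimal age is $t=O(\kappa^{-1/2})$. The displayed quantity is $\frac4{3t}(1+O(t))$, while $\varrho+1+\sqrt{2\kappa}=\frac4t(1+O(t))$. Dividing, we obtain $\varrho=\sqrt{2\kappa}-\frac23+O(\kappa^{-1/2})$. This completes the proof of Theorem \ref{main}. Some rounded values are given below.

\begin{center}
\begin{tabular}{lccc}
\hline
Cost ratio $\kappa$ & 10 & 50 & 200\\
\hline
Two-shock system, $\varrho$ & 3.6 & 9.3 & 19.3\\
Bound for all monotone shock models, $\sqrt{2\kappa}$ & 4.5 & 10.0 & 20.0\\
\hline
\end{tabular}
\end{center}

The second example shows that independence of the order cannot be dropped. Shocks of a first type arrive at rate $1$ and open a crack. Shocks of a second type arrive at rate $n$; they are harmless before the crack appears and fatal afterwards. Additional shocks never prolong the life, and $T$ is a sum of two independent exponential variables, so it has increasing failure rate. Replacing when the crack appears gives $\gmon\leq K$.

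The density of $T$ is at most $1$, so the system is cracked and still working at age $t$ with probability at most $1/n$. The expected times spent uncracked and cracked before $t\wedge T$ are therefore at most $p(t)+1/n$ and $1/n$, respectively. For $n\geq2c$,
\[
g(t)\geq K\,\frac{1+c\,p(t)}{p(t)+2/n}\geq\frac{\kappa K}{1+2/n}.
\]
Hence $\gage/\gmon$ tends to its trivial maximum $\kappa$ as $n\to\infty$.

\section{Summary and conclusions}

For monotone Poisson shock models under the average cost criterion, the largest gain from permanent monitoring has been determined to within $1$ for every cost ratio, and to within a vanishing error for large cost ratios. Its exact value at a fixed $\kappa>1$ remains open. The result gives a test that needs only lifetime data: no monitoring scheme can bring the replacement and failure costs below $\gage/\sqrt{2\kappa}$. Larger savings require a mechanism outside the model, such as a defect that changes the effect of later shocks.

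\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{potential}]
Let $u_0=-\gamma I_F$. Define $u_{n+1}=-\gamma$ on $F$ and
\[
u_{n+1}(\eta)=\max\Big\{0,\ \frac{1+\int u_n(\eta+e)\mu(de)}{\lambda}\Big\},\qquad\eta\notin F.
\]
By induction, $u_n$ is measurable, nonincreasing in $\eta$, nondecreasing in $n$, and at most the mean remaining life from $\eta$, which is at most $\E T$. The limit $u$ is a fixed point of the recursion. Outside $F$ it satisfies $u\geq0$ and $1+\cA u\leq0$, with equality in the latter where $u>0$. Therefore $v=u+\gamma I_F$ is a $\gamma$-potential. By Dynkin's formula,
\[
v(0)=u(0)\geq m(\sigma)+\E u(X_{\sigma\wedge T})\geq m(\sigma)-\gamma p(\sigma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{ifra}]
We use the usual semigroup argument for entropy inequalities. The function $S_r=P_rI_{F^c}$ is nonincreasing in $\eta$, vanishes on $F$ and is at least $e^{-\lambda r}$ elsewhere. With $0\log0=0$, we have outside $F$
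\[
(\cA-\partial_r)(S_r\log S_r)=\int S_r'\log\frac{S_r'}{S_r}\,d\mu-\cA S_r\leq-\cA S_r,
\]
and both ends vanish on $F$. Hence $\frac d{dr}P_{t-r}[S_r\log S_r]\geq\partial_tS_t$. Integration gives $S_t\log S_t\geq t\,\partial_tS_t$, so $t^{-1}\log S_t(0)$ is nonincreasing. By this and Jensen's inequality,
\[
m(t)\geq\int_0^t(1-p(t))^{r/t}dr\geq t\sqrt{1-p(t)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
For constants $\theta$ and $\chi$ put
\[
w=y^2+\theta ry-\chi r^2,\qquad Z=aw-\tfrac12r^2N.
\]
At $r=0$ we have $Z=v^2I_A=0$. To prove $Z\leq0$ it suffices to show that
\begin{equation}\label{maxp}
\cA(Z^+)-\partial_rZ\geq0\quad\text{wherever }Z>0.
\end{equation}
Indeed, \eqref{maxp} gives $\partial_rZ\leq\lambda\|Z^+(r)\|_\infty$ at such points. Then $\|Z^+(r)\|_\infty\leq\lambda\int_0^r\|Z^+(s)\|_\infty ds$, and Gronwall's lemma applies. Note that
\begin{equation}\label{extra}
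\cA(Z^+)=\cA Z+\int(Z')^-d\mu\quad\text{wherever }Z>0.
\end{equation}

The operator $\cA-\partial_r$ annihilates $a$ and $N$. Also $w-w'=j(y+y'+\theta r)$ and $\partial_rw=(2y+\theta r)(1-D)+\theta y-2\chi r$. Therefore
\begin{equation}\label{drift}
\begin{split}
\frac{\cA Z-\partial_rZ}{y}={}&xN-a(2+\theta+\theta x-2\chi x)+(2+\theta x)aD\\
&-\int j\,(1+\omega+\theta x)\,a'\,d\mu.
\end{split}
\end{equation}
Below, (i)--(iv) refer to Lemma \ref{deletion}.

\medskip\noindent\textit{Proof of \eqref{key1}.} Take $\theta=0$ and $\chi=1/2$. By (ii), $(1+\omega)a'\leq b+\min(b,x^2)$. So \eqref{drift} is at least
\[
\Theta=x(a+b)-2a+Dk,\qquad k=x+2a-b-\min(b,x^2).
\]
It suffices to show that $\Theta\geq0$ where $Z>0$. There $a>0$, and $q=a/b\leq x$ by (i).

If $k\leq0$, we use $D\leq1-b$, then $k\geq x+2a-b-x^2$, and then (i):
\begin{align*}
\Theta&\geq x(a+b)-2a+(1-b)(x+2a-b-x^2)\\
&=(x-b)(1-x)(1-b)+b(xb-a)+a(x-b)\geq0.
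\end{align*}

If $k>0$ and $q\leq1/2$, then $b\leq x$ gives $k\geq x(2q-x)$. Since $D\geq zb$,
\[
\Theta/b\geq x(1+q)-2q+(1-x)(2q-x)=x(x-q)\geq0.
\]

If $k>0$ and $q>1/2$, we may assume that $x(1+q)<2q$, since otherwise $\Theta\geq Dk\geq0$. Then $x(1-q)\leq2q(1-q)/(1+q)\leq1/3$, and
\[
k=x+(2q-1)b-\min(b,x^2)\geq x-2(1-q)x^2\geq x/3.
\]
As $x(a+b)-2a=x(\beta-2za)$, part (iii) gives $\Theta\geq x(\beta-2za+D/3)\geq0$.

\medskip\noindent\textit{Proof of \eqref{key2}.} Take $\theta=2/3$ and $\chi\geq2$, to be chosen large. The constants in the $O(\cdot)$ terms below are absolute; in particular they do not depend on $\chi$. Consider a point where $Z>0$. By \eqref{key1}, $w>y^2-r^2/2$, which forces $x<1/\chi$. Since $w\leq y^2(1+x)$, the inequalities $Z>0$ and \eqref{key1} give
\begin{equation}\label{asize}
\frac{x^2N}{2(1+x)}<a\leq\frac{x^2N}{2-x^2}.
\end{equation}
By (i), $1-x\leq D/N\leq1$ and $2a\geq xb-O(x^3)$. The second part of (iv) gives $b(1+x/2)\leq x+x^3/2$. We may therefore write
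\[
b=x-\tfrac12x^2-\epsilon,\qquad\epsilon\geq-O(x^3).
\]

This time we keep the last term in \eqref{extra}. We have $j\leq y$, $w'\leq2\omega^2y^2$ and $xN'\geq xb'\geq a'$. Hence
\[
\frac{(Z')^-}{y}\geq-\frac{jZ'}{y^2}\geq j\,a'\Big(\frac x2-2\omega^2\Big).
\]
Together with \eqref{drift} this gives
\[
\frac{\cA(Z^+)-\partial_rZ}{y}\geq D(x+2a-J)+xb-\tfrac83a+(2\chi-\tfrac23)\,xa,
\]
where $J$ is any upper bound, over all marks, for $(1+\omega+x/6+2\omega^2)a'$. Applying (ii) separately for $\omega\leq2x$ and for $\omega>2x$, we may take
\[
J=\max\big\{(1+x/6)\,b+x^2+4x^3,\ \ x/2+4x^2\big\}.
\]
Dividing by $N$ and using \eqref{asize} and $N\leq1$, we obtain
\[
\frac{\cA(Z^+)-\partial_rZ}{yN}\geq\frac DN\,(x+xb-J)+xb-\tfrac43x^2+\tfrac12\chi x^3-O(x^3).
\]
If $J$ is the second term of the maximum, the right side is at least $x/2-O(x^2)$. If it is the first, then
\[
x+xb-J=\tfrac13x^2+\big(1-\tfrac56x\big)\epsilon+O(x^3),\qquad xb=x^2-x\epsilon+O(x^3).
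\]
The terms in $x^2$ cancel, and the right side is at least
\[
\Big[\frac DN\big(1-\tfrac56x\big)-x\Big]\epsilon+\tfrac12\chi x^3-O(x^3).
\]
For small $x$ the bracket lies in $[0,1]$, so this is at least $(\chi/2-O(1))x^3$. Since $x<1/\chi$, a sufficiently large absolute constant $\chi=C_0$ makes both lower bounds nonnegative. This proves \eqref{maxp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limits}]
Suppose first that $T_k\to T$ in probability, where each $T_k$ is the failure time of a monotone shock model in which $\sigma$ is a stopping time, and that $m(\sigma)>0$. By Lemma \ref{ifra} the $T_k$ have uniformly exponential tails for large $k$, so they converge in $L^1$. Thus $m_k\to m$ uniformly over policies. Also $\limsup p_k(\sigma)\leq p(\sigma)$, so $\limsup g_k(\sigma)\leq g(\sigma)$.

Choose ages $t_k$ with $g_k(t_k)\leq\Gamma(\kappa)g_k(\sigma)+1/k$. They stay away from zero, so along a subsequence $t_k\to t\in(0,\infty]$. Then $\liminf p_k(t_k)\geq\Prob(T<t)$, and
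\[
\gage\leq\lim_{s\uparrow t}g(s)\leq\liminf g_k(t_k)\leq\Gamma(\kappa)\,g(\sigma).
\]
It remains to construct the approximations. By a diagonal argument, in (b) and (c) it is enough to approximate by lifetimes of type (a).

In (a), add an independent Poisson process $N^k$ of rate $k$ as a new type of shock, and let $T_k=\inf\{t:(N^k_t/k,X_t)\in F\}$. For large $k$ this is a monotone shock model. Since $N^k_t/k\to t$ uniformly on bounded intervals in probability, and $F$ is increasing, $T_k\to T$ in probability.

In (b), let $Y^k$ be the subordinator $Y$ with its jumps of norm at most $1/k$ removed. Its entrance time $T_k\geq T$ is of type (a). Each coordinate of $Y$ either has finitely many jumps in bounded intervals or is strictly increasing. For every $\epsilon>0$ we therefore have $Y^k_{T+2\epsilon}\geq Y_{T+\epsilon}$ coordinatewise for all large $k$, almost surely. So $T_k\to T$.

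In (c), let $L_i$ be the cumulative hazard of component $i$, so that $L_i(t)/t$ is nondecreasing. Take independent unit Poisson processes on $[0,\infty)^2$, one for each component, with the first coordinate as time. Let component $i$ fail at the infimum of the $t$ for which the rectangle $[0,t]\times[0,L_i(t)/t]$ contains a point of its process. These rectangles increase and have area $L_i(t)$, so the lifetimes have the required laws. They are stopping times for the Poisson filtration, and hence so is every policy based on the component states. Capping the heights at $k$ gives a system of type (a). Its component lifetimes, and therefore its system lifetime, converge to the original ones as $k\to\infty$.
\end{proof}

\end{document}
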